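\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{note}{Note}

\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\rank}{\operatorname{rank}}

\title{Maximum Length of $(K+r,K,\ell)$-MDS Array Codes with Bounded Linear Download per Helper: An Exact Case and Three Asymptotic Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Preliminary}
\emph{Notation:}
\begin{itemize}
\item $\F$ is the algebraic closure of the field of size $p$, for an arbitrary fixed prime $p$. Finitely many elements of $\F$ always lie in a finite field, and field extensions preserve ranks. Working over $\F$ therefore amounts to allowing all finite fields of characteristic $p$.
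\item $[N]\triangleq\{1,\ldots,N\}$, and $I$ is the $\ell\times\ell$ identity matrix.
\item $r,\ell,s$ are integers with $r\ge2$ and $1\le s<\ell$, and $D\triangleq r\ell$.
\item $\Lambda(r,\ell,s)\triangleq\binom{r\ell}{s+1}\big/\binom{\ell}{s+1}$.
\item Open and closed sets refer to the Zariski topology. A property holds for a \emph{general} point of a vector space if it holds on a nonempty open subset.
\end{itemize}

A $(K+r,K,\ell)$-MDS array code of length $N=K+r$ is given by a parity-check matrix
\begin{equation}
H=\begin{bmatrix}H_1&H_2&\cdots&H_N\end{bmatrix},\qquad H_j\in\F^{D\times\ell},
\end{equation}
in which any $r$ blocks form an invertible matrix. Node $j$ stores $\alpha^{(j)}\in\F^\ell$, and $\sum_jH_j\alpha^{(j)}=0$. If $M\in\F^{\ell\times D}$ and $MH_i$ is invertible, then node $i$ is recovered as
\begin{equation}
\alpha^{(i)}=-(MH_i)^{-1}\sum_{j\ne i}MH_j\alpha^{(j)}.
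\end{equation}
For this, helper $j$ sends $\rank(MH_j)$ symbols. Throughout, codes and repairs are linear in this sense.

\begin{definition}
A repair process is a tuple $P=(M_1,\ldots,M_N)$ of $\ell\times D$ matrices such that every $M_iH_i$ is invertible. The download from helper $j$ in the repair of node $i$ is $B_{i,j}(P)\triangleq\rank(M_iH_j)$.
\end{definition}

\begin{definition}
$N^*(r,\ell,s)$ is the largest $N>r$ for which some MDS array code of length $N$ has a repair process with $B_{i,j}(P)\le s$ for all $i\ne j$. If there is no such $N$, we put $N^*(r,\ell,s)=r$.
\end{definition}

Codes of arbitrary length are obtained by dividing the nodes into classes and relaxing the requirement inside each class.

\begin{definition}
$m^*(r,\ell,s)$ is the largest $m$ with the following property. For every $N>r$ and every assignment of the $N$ nodes to $m$ classes, some MDS array code has a repair process with $B_{i,j}(P)\le s$ whenever $i$ and $j$ are in different classes.
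\end{definition}

Putting one node in each class shows that $m^*\le N^*$.

Wu \emph{et al.} \cite{WuHan} bounded the number of symbols read in the repair of degraded read friendly codes with $r=\ell=2$, by studying which helpers can contribute less than their whole content. The case $r=\ell=2$ has since been settled \cite{ZLH,Wu}, and \cite{Wu} contains the value $N^*(2,2,1)=6$. The general trade-off between download and sub-packetization is open \cite[Open Problem 9]{Survey}.

The function $N^*$ expresses this trade-off when the bound must hold at every helper, as in the $\varepsilon$-MSR codes of Rawat \emph{et al.} \cite{RTGE}; see also \cite{RRT}. Rawat \emph{et al.} proved $N^*\le(r\ell)^{s+1}$, and they constructed codes with $\ell=O(\log N)$ for fixed $r$ and fixed $s/\ell>1/r$. The Reed--Solomon repair schemes of \cite{GW,DM} give $N^*\ge r^{\ell/(\ell-s)}$ when $r$ is a power of $p^{\ell-s}$.

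We sharpen the upper bound to $N^*\le\Lambda$. The main contribution is a set of constructions that meet this bound, with no restriction on the field size:
\begin{itemize}
\item exactly, when $s=\ell-1$. For all $r$ and $\ell$, a code in which every helper sends less than it stores in every repair exists \emph{if and only if} $N\le\binom{r\ell}{\ell}$;
\item up to a constant factor, when $\ell$ is fixed and $r\to\infty$. Here $N^*=\Theta(r^{s+1})$ for every $s$;
\item in the exponent, when $r$ is fixed and $s/\ell\to1$, and also when $r\to\infty$ and $\ell/s=r^{o(1)}$.
\end{itemize}

The exact result uses one node for each root of a system of bilinear equations. The incidence pattern of the resulting subspaces is classical: for $r=\ell=2$ it is Schl\"afli's double-six, and determinantal generalizations go back to Room \cite{Room}. Our tasks are to prove the MDS property, and to find a version in which each root can serve arbitrarily many nodes. For $\ell=2$ there is an elementary construction.

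\begin{example}
Let $\ell=2$ and $N=r(2r-1)$. The polynomials in $X,Y$ of degree at most $2r-2$ form a space of dimension $N$, and those of degree at most $2r-1$ form a space of dimension $N+2r$. Choose points $v_1,\ldots,v_N\in\F^2$ such that:
\begin{itemize}
\item no nonzero polynomial of degree at most $2r-2$ vanishes at all the points;
\item no nonzero polynomial of degree at most $2r-1$ vanishes at all the points and has zero gradient at $r$ of them.
\end{itemize}
These requirements say that finitely many determinants are nonzero, so it suffices to meet each one separately. The values and gradients at $r$ distinct points are independent conditions in degree $2r-1$. To see this, multiply an arbitrary linear polynomial by the squares of $r-1$ linear polynomials, each vanishing at one of the points and not at the remaining one. In either requirement, further points can then be added one at a time, each lowering the dimension of the solution space by one.

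Let $f_1,\ldots,f_{2r}$ be a basis of the polynomials of degree at most $2r-1$ that vanish at all the points. Let $H_j$ have rows $\nabla f_1(v_j),\ldots,\nabla f_{2r}(v_j)$. The second requirement is the MDS property.

Let $g_i$ have degree at most $2r-2$, equal $1$ at $v_i$, and vanish at the other points. Let the rows of $M_i$ be the coordinates of $(X-X(v_i))g_i$ and $(Y-Y(v_i))g_i$ in the basis above. Then $M_iH_i=I$, while for $j\neq i$ the matrix $M_iH_j=(v_j-v_i)\nabla g_i(v_j)$ has rank at most one.
\end{example}

\begin{note}
All codes below can be made degraded read friendly in the sense of \cite{WuHan}. For a general $L\in\F^{\ell\times D}$, every $LH_j$ is invertible. Replace $H_j$ by $H_j(LH_j)^{-1}$, and multiply $H$ on the left by an invertible matrix whose first $\ell$ rows are $L$. The first block row becomes $[I\ \cdots\ I]$. After the corresponding change of the $M_i$, all $B_{i,j}$ are unchanged.
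\end{note}

\section{Some properties}
Fix $n\ge1$ and integers $1\le b_k<d_k$, $k\in[n]$, such that
\begin{equation}
\sum_{k\in[n]}b_k=\ell,\qquad\sum_{k\in[n]}d_k=D,
\end{equation}
and put $a\triangleq D-\ell+1$. We will use $n=1$ and $n=r$. A \emph{system} is an $a\times D$ matrix
\begin{equation}
A(x)=\begin{bmatrix}A_1(x_1)&\cdots&A_n(x_n)\end{bmatrix},
\end{equation}
where $A_k(x_k)$ is an $a\times d_k$ matrix of linear forms in $x_k\in\F^{b_k+1}$. The systems form a vector space. Let
\begin{equation}
\CZ\triangleq\PP^{a-1}\times\PP^{b_1}\times\cdots\times\PP^{b_n},
\end{equation}
which has dimension $D$. We represent a point of $\CZ$ by $(y,x)$, where $y\in\F^a$ is a row vector and $x=(x_1,\ldots,x_n)$.

\begin{definition}
A root of $A$ is a point $z=(y,x)\in\CZ$ with $yA(x)=0$. It is simple if the differential $(\eta,\xi)\mapsto\eta A(x)+yA(\xi)$ maps onto $\F^D$.
\end{definition}

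\begin{lemma}\label{lm:simple}
At a simple root $z=(y,x)$, the right kernel $\ker A(x)$ and the space $\CM_z\triangleq\{yA(\xi):\xi\}$ both have dimension $\ell$. Let the columns of $H_z$ be a basis of the former, and let the rows of $M_z$ be a basis of the latter. Then $M_zH_z$ is invertible. If $z'=(y',x')$ is a different simple root, then $yA(x')\ne0$ and $M_zH_{z'}$ is singular.
\end{lemma}
\begin{IEEEproof}
Let $\CU$ be the row space of $A(x)$. Since $yA(x)=0$, we have $\dim\CU\le a-1=D-\ell$. The map $\xi_k\mapsto yA_k(\xi_k)$ vanishes at $x_k$, so its rank is at most $b_k$, and $\dim\CM_z\le\ell$. Simplicity says that $\CU+\CM_z=\F^D$. Hence all these inequalities are equalities, and $\CU\cap\CM_z=0$. The row vectors annihilating $H_z$ are exactly those in $\CU$, so $M_zH_z$ is invertible.

Suppose that $yA(x')=0$. The left kernel of $A(x')$ is spanned by $y'$, and the kernel of $\xi_k\mapsto yA_k(\xi_k)$ is spanned by $x_k$. Thus $y$ is proportional to $y'$ and each $x'_k$ is proportional to $x_k$, which contradicts $z\ne z'$. Therefore $yA(x')$ is a nonzero element of $\CM_z$. It annihilates $H_{z'}$, so $M_zH_{z'}$ is singular.
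\end{IEEEproof}

\begin{lemma}\label{lm:count}
The set $\CA$ of systems all of whose roots are simple is nonempty and open. Every $A\in\CA$ has exactly $\prod_{k\in[n]}\binom{d_k}{b_k}$ roots.
\end{lemma}
\begin{IEEEproof}
Let $G$ be an $a\times D$ matrix in which any $a$ columns are independent. For each column index $c$ in block $k$, choose a linear form $L_c$ in $x_k$, so that any $b_k+1$ forms of that block are independent. Consider the system
\begin{equation}\label{eq:special}
A^\circ(x)\triangleq G\cdot\operatorname{diag}(L_1,\ldots,L_D).
\end{equation}
Let $(y,x)$ be a root, and let $S$ be the support of $yG$. At most $a-1$ entries of $yG$ vanish, so $|S|\ge\ell$. On the other hand, $L_c$ vanishes at $x$ for all $c\in S$, so $S$ has at most $b_k$ elements in block $k$. Hence it has exactly $b_k$ elements in block $k$.

Conversely, each such $S$ determines exactly one root. The vector $y$ annihilates the $a-1$ columns of $G$ outside $S$, and $x_k$ is the common zero of the $b_k$ chosen forms. At this root, $\CM_z$ is the coordinate subspace on $S$, and the row space of $A^\circ(x)$ is the coordinate subspace on the complement of $S$. Thus $A^\circ\in\CA$, and $A^\circ$ has the stated number of roots.

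The pairs $(A,z)$ in which $z$ is a nonsimple root form a closed set. Its projection to the space of systems is closed because $\CZ$ is projective, so $\CA$ is open. Finally, the roots of $A$ are the zeros of a section of a fixed vector bundle of rank $D$ on $\CZ$. When all zeros are simple, their number is the degree of the top Chern class of the bundle \cite[Section 14.1]{Fulton}. It is therefore the same for all $A\in\CA$.
\end{IEEEproof}

At the root of $A^\circ$ belonging to $S$, the kernel of $A^\circ(x)$ is the coordinate subspace on $S$. These subspaces overlap, so $A^\circ$ does not give an MDS code. The next lemma will let us remove all such degeneracies at once.

Call a tuple of points $z_u=(y_u,x_{u,1},\ldots,x_{u,n})\in\CZ$, $u\in[t]$, \emph{free} if for every $k$ the $t$ tensors $y_u\otimes x_{u,k}$ are linearly independent. Let $\CX_t$ be the variety of all $(A,z_1,\ldots,z_t)$ in which $(z_1,\ldots,z_t)$ is a free tuple of roots of $A$.

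\begin{lemma}\label{lm:avoid}
Let $\mathcal O$ be a nonempty open subset of $\CX_t$. For a general system $A$, every free $t$-tuple of roots satisfies $(A,z_1,\ldots,z_t)\in\mathcal O$.
\end{lemma}
\begin{IEEEproof}
The free tuples form a nonempty open subset of $\CZ^t$, which is irreducible of dimension $tD$. Each column of $A_k$ is a linear functional on $\F^a\otimes\F^{b_k+1}$. A free tuple imposes $t$ independent conditions on each column, and hence $tD$ independent conditions on $A$.

It follows that $\CX_t$ is a vector bundle over the set of free tuples. It is irreducible and has the same dimension as the space of systems. The complement of $\mathcal O$ has smaller dimension, so its projection lies in a proper closed subset of the space of systems.
\end{IEEEproof}

The following two lemmas are used when $r$ is large.

\begin{lemma}\label{lm:complete}
Let $\Delta\le D$. For $j\in[N]$, let $Q_j\in\F^{\ell\times\Delta}$, and let $E_j(\theta)$ be a $\Delta\times\ell$ matrix depending polynomially on a vector $\theta$. Suppose that:
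\begin{enumerate}
\item for each set of $r$ nodes, the concatenation of their matrices $E_j(\theta)$ has rank $\Delta$ for some $\theta$;
\item for each $j$, the matrix $Q_jE_j(\theta)$ is invertible for some $\theta$.
\end{enumerate}
Then for some $\theta$ there are an MDS array code and a repair process with $M_iH_j=Q_iE_j(\theta)$ for all $i,j$.
\end{lemma}
\begin{IEEEproof}
Form $H_j$ by appending $D-\Delta$ rows of new indeterminates to $E_j(\theta)$, and put $M_i=[Q_i\ \ 0]$. A matrix of full row rank can be completed to an invertible matrix, so the determinant of any $r$ blocks is a nonzero polynomial. So is each $\det(M_jH_j)$. Choose a point at which the product of these polynomials does not vanish.
\end{IEEEproof}

\begin{lemma}\label{lm:words}
For $q\ge1$ and $0\le h<\ell$, there is a set $\Gamma\subseteq[q]^\ell$ of size at least $q^{h+1}/\binom{\ell+1}{h+1}$ with the following properties. Distinct words of $\Gamma$ agree in at most $h$ positions, and each word of $\Gamma$ agrees in exactly $h$ positions with fewer than $q$ other words of $\Gamma$.
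\end{lemma}
\begin{IEEEproof}
We use Lov\'asz's partition argument \cite{Lov66}. Give a pair of distinct words weight $1$ if they agree in more than $h$ positions, weight $1/q$ if they agree in exactly $h$, and weight $0$ otherwise. The total weight at a word is less than
\begin{equation}
\binom{\ell}{h+1}q^{\ell-h-1}+\frac1q\binom{\ell}{h}q^{\ell-h}=\binom{\ell+1}{h+1}q^{\ell-h-1}\triangleq W.
\end{equation}
Partition $[q]^\ell$ into $W$ possibly empty parts so as to minimize the total weight inside parts. Moving one word cannot reduce this total, so each word has weight less than $1$ inside its own part. Take $\Gamma$ to be a largest part.
\end{IEEEproof}

\section{Bounds on $N^*(r,\ell,s)$}
We begin with the upper bound. Its proof is the exterior-algebra method of Lov\'asz \cite{Lov77}, variants of which were applied to repair in \cite{TWB,RTGE}, combined with the usual random-order argument for independent sets.

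\begin{theorem}\label{thm:upper}
For an MDS array code with a repair process $P$, let $h_i$ be the number of helpers $j\ne i$ with $B_{i,j}(P)>s$. Then
\begin{equation}\label{eq:heavy}
\frac1N\sum_{i\in[N]}h_i\ge\frac{N}{\Lambda(r,\ell,s)}-1.
\end{equation}
In particular, $N^*(r,\ell,s)\le\Lambda(r,\ell,s)$.
\end{theorem}
\begin{IEEEproof}
Order the nodes uniformly at random, and select $i$ if all its $h_i$ helpers with download greater than $s$ precede it. Let $\bar h$ be the average of the $h_i$. The expected number of selected nodes is $\sum_i1/(1+h_i)\ge N/(1+\bar h)$. Hence there are nodes $i_1,\ldots,i_t$, with $t\ge N/(1+\bar h)$, such that $\rank(M_{i_u}H_{i_v})\le s$ whenever $u<v$.

Write $C(X)$ for the matrix of all $(s+1)\times(s+1)$ minors of $X$. The Cauchy--Binet formula gives $C(M_i)C(H_j)=C(M_iH_j)$. Therefore
\begin{equation}
\begin{bmatrix}C(M_{i_1})\\\vdots\\C(M_{i_t})\end{bmatrix}
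\begin{bmatrix}C(H_{i_1})&\cdots&C(H_{i_t})\end{bmatrix}
\end{equation}
is block triangular with invertible diagonal blocks. Its rank is $t\binom{\ell}{s+1}$, while its left factor has only $\binom{D}{s+1}$ columns. Thus $t\le\Lambda$, which proves \eqref{eq:heavy}. The last claim follows from the case $\bar h=0$ and the fact that $\Lambda\ge r$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
For all $r,\ell\ge2$, and in every characteristic $p$,
\begin{equation}
N^*(r,\ell,\ell-1)=\binom{r\ell}{\ell}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{thm:upper} gives the upper bound. For the construction, take $n=1$, $d_1=D$ and $b_1=\ell$. By Lemma \ref{lm:count}, a system $A\in\CA$ has $\binom D\ell$ roots. Use one node for each root $z$, with block $H_z$ and repair matrix $M_z$. By Lemma \ref{lm:simple}, every helper sends at most $\ell-1$ symbols. It remains to prove the MDS property for a general $A$.

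We first show, by induction on $t\le r$, that for a general $A$ any $t$ distinct roots $(y_u,x_u)$ form a free tuple and have linearly independent vectors $y_u$. This is clear for $t=1$. Assume it for $t-1$, and take $t$ distinct roots. No two of the $x_u$ are proportional, because $y_uA(x_v)\neq0$ for $u\neq v$ by Lemma \ref{lm:simple}. If the tuple were not free, we would have
\begin{equation}
y_t\otimes x_t=\sum_{u<t}\beta_u\,y_u\otimes x_u.
\end{equation}
Since $y_1,\ldots,y_{t-1}$ are independent, the rank of the right side is the dimension of the span of the $x_u$ with $\beta_u\ne0$. The left side has rank one. So exactly one $\beta_u$ is nonzero, and two of the roots coincide, a contradiction. Hence the tuple is free.

Independence of $y_1,\ldots,y_t$ defines an open subset of $\CX_t$. This subset is nonempty, since $t\le r\le a$ and every point is a root of the zero system. Lemma \ref{lm:avoid} completes the induction.

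Now let $\mathcal O\subseteq\CX_r$ be the set on which $A\in\CA$ and
\begin{equation}\label{eq:span}
\ker A(x_1)+\cdots+\ker A(x_r)=\F^D.
\end{equation}
For $A\in\CA$ the kernels have constant dimension $\ell$, so they form vector bundles, and $\mathcal O$ is open.

To see that $\mathcal O$ is nonempty, take the system $A^\circ$ of \eqref{eq:special} and the roots belonging to a partition of $[D]$ into $r$ sets of size $\ell$. The vectors $y_uG$ have disjoint supports, so this tuple is free. The kernels are the coordinate subspaces on the $r$ sets, so \eqref{eq:span} holds.

By Lemma \ref{lm:avoid} and the induction, a general $A$ satisfies \eqref{eq:span} for every $r$ distinct roots. This is the MDS property.
\end{IEEEproof}

We next give up a factor polynomial in $\ell$, for fixed $r$, in order to put arbitrarily many nodes at each root.

\begin{lemma}\label{lm:torus}
If $\ell=rb$ for an integer $b\ge1$, then
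\begin{equation}
m^*(r,\ell,\ell-1)\ge\binom{\ell}{b}^{r}\ge\frac{1}{(\ell+1)^{r-1}}\binom{r\ell}{\ell}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $n=r$, $d_k=\ell$ and $b_k=b$. Let $\mathcal O\subseteq\CX_1$ be the open set on which deleting any one of the $r$ blocks of $A(x)$ leaves $D-\ell=a-1$ independent columns. This set is nonempty. Indeed, fix $(y,x)$, and choose $D$ columns annihilated by $y$, any $a-1$ of which are independent. Since every $x_k$ is nonzero, these are the columns of $A(x)$ for some system $A$.

By Lemma \ref{lm:avoid}, we can fix $A\in\CA$ such that $(A,z)\in\mathcal O$ for all its $\binom\ell b^r$ roots $z$. At each root, a vector of $\ker A(x)$ that vanishes on one block is zero. Hence each of the $r$ square blocks of $H_z$ is invertible.

Identify the classes with the roots. To a node $j$ of class $z$, assign
\begin{equation}
H_j=T_jH_z,\qquad M_j=M_z,\qquad T_j=\operatorname{diag}(\tau_{j,1}I,\ldots,\tau_{j,r}I),
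\end{equation}
with all $\tau_{j,k}\neq0$. The space $\CM_z$ is the direct sum of the spaces $\{yA_k(\xi_k):\xi_k\}$, one in each block. It is therefore invariant under every $T_j$, and
\begin{equation}
\rank(M_zT_jH_{z'})=\rank(M_zH_{z'})
\end{equation}
for all roots $z,z'$. By Lemma \ref{lm:simple}, we obtain a repair process with download at most $\ell-1$ between different classes.

For any $r$ distinct nodes $j_1,\ldots,j_r$, the determinant of $[H_{j_1}\ \cdots\ H_{j_r}]$ is a polynomial in the $\tau$'s. It is nonzero, because setting $\tau_{j_u,k}=1$ for $u=k$ and $\tau_{j_u,k}=0$ otherwise gives a block diagonal matrix with invertible blocks. A general choice of the $\tau$'s thus gives an MDS code.

For the second inequality, write $\binom{r\ell}{\ell}=\sum\prod_k\binom{\ell}{c_k}$, summed over nonnegative $c_1,\ldots,c_r$ with sum $\ell$. There are at most $(\ell+1)^{r-1}$ terms. By log-concavity of the binomial coefficients, the term with all $c_k=b$ is the largest.
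\end{IEEEproof}

To save more than one symbol per helper, we combine these codes with an outer code, as in \cite{RTGE}.

\begin{lemma}\label{lm:outer}
Let $\ell_0\ge2$, $m_0=m^*(r,\ell_0,\ell_0-1)$ and $L=\lfloor\ell/\ell_0\rfloor$. For $1\le t\le L$,
\begin{equation}
m^*(r,\ell,\ell-t)\ge m_0^{L-t+1}/2^L.
\end{equation}
\end{lemma}
\begin{IEEEproof}
A Hamming ball of radius $t-1$ in $[m_0]^L$ has at most $2^Lm_0^{t-1}$ words. A greedy choice thus gives at least $m_0^{L-t+1}/2^L$ words at pairwise distance at least $t$. Use these words as classes.

For each $u\in[L]$, take an MDS code with sub-packetization $\ell_0$, and a repair process, for the assignment that gives each node the $u$th letter of its class. Form the direct sum of these $L$ codes and of $\ell-L\ell_0$ scalar MDS codes, and repair each summand separately. The sum is MDS. Between different classes, at least one symbol is saved in each of at least $t$ summands.
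\end{IEEEproof}

For large $r$ we use sparse terms of the kind found in piggybacking \cite{Piggy}. In the first construction, the dense term needed for the MDS property is arranged to cost nothing at the helpers whose download is already $s$.

\begin{lemma}\label{lm:aligned}
If $q=\lfloor r/(2\ell)\rfloor\ge1$, then $m^*(r,\ell,s)\ge q^{s+1}\big/\binom{\ell+1}{s+1}$.
\end{lemma}
\begin{IEEEproof}
Use as classes the words of the set $\Gamma$ in Lemma \ref{lm:words}, with $h=s$. Call two classes \emph{neighbors} if they agree in exactly $s$ positions. Choose distinct $\beta_\gamma\in\F$, $\gamma\in\Gamma$.

Let $\Phi=\Phi'\oplus\Phi''$. Here $\Phi'=\F^{[\ell]\times[q]}$, with standard basis $w_{c,v}$, and $\Phi''$ is the space of polynomials in one variable of degree less than $q$. Define linear functionals on $\Phi$ by
\begin{equation}
\psi_\delta(f,g)\triangleq\sum_{c\in[\ell]}f(c,\delta_c)+g(\beta_\delta),\qquad\delta\in\Gamma.
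\end{equation}
For a node $j$ of class $\gamma$ and $c\in[\ell]$, let $\Phi_{j,c}$ be the common kernel of the $\psi_\delta$ over all neighbors $\delta$ of $\gamma$ with $\delta_c\ne\gamma_c$. Since $\gamma$ has fewer than $q$ neighbors, interpolation gives two facts.
\begin{enumerate}
\item Each $\Phi_{j,c}$ projects onto $\Phi'$.
\item The spaces $\Phi_{j,c}\cap\Phi''$, $c\in[\ell]$, span $\Phi''$. Indeed, $\Phi''$ is spanned by polynomials that are nonzero at $\beta_\delta$ for at most one neighbor $\delta$. If there is no such $\delta$, the polynomial lies in every $\Phi_{j,c}$. Otherwise it lies in $\Phi_{j,c}$ whenever $\delta_c=\gamma_c$, and such a $c$ exists because $s\ge1$.
\end{enumerate}
Consequently, for any $2q$ nodes we can choose vectors $\phi_{j,c}\in\Phi_{j,c}$ that together span $\Phi$. The $q\ell$ vectors of the first $q$ nodes lift a basis of $\Phi'$. Each of the other $q$ nodes supplies one more vector of a basis of $\Phi''$.

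We apply Lemma \ref{lm:complete} to the space $\F^\ell\otimes\Phi$, whose dimension is $\Delta=\ell(\ell+1)q\le D$. Let $\mathbf e_1,\ldots,\mathbf e_\ell$ be the standard basis of $\F^\ell$. For a node $j$ of class $\gamma$, put $Q_j=I\otimes\psi_\gamma$, and let column $c$ of $E_j$ be
\begin{equation}
u_j\otimes\phi_{j,c}+\lambda\,\mathbf e_c\otimes w_{c,\gamma_c}.
\end{equation}
The parameters are $\lambda\in\F$, $u_j\in\F^\ell$ and $\phi_{j,c}\in\Phi_{j,c}$. If node $i$ has class $\delta$, then
\begin{equation}\label{eq:product}
Q_iE_j=u_j\begin{bmatrix}\psi_\delta(\phi_{j,1})&\cdots&\psi_\delta(\phi_{j,\ell})\end{bmatrix}+\lambda J_{\gamma,\delta},
\end{equation}
where $J_{\gamma,\delta}$ is the diagonal $0$--$1$ matrix marking the positions at which $\gamma$ and $\delta$ agree.

Any $r$ nodes contain $\ell$ disjoint groups of $2q$ nodes. Set $\lambda=0$, set $u_j=\mathbf e_v$ on the $v$th group, and let the $\phi$'s of each group span $\Phi$. This verifies the first condition of Lemma \ref{lm:complete}. For $i=j$, the determinant of \eqref{eq:product} is monic in $\lambda$, which verifies the second.

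Finally, let $\gamma\ne\delta$. If they agree in fewer than $s$ positions, then \eqref{eq:product} has rank at most $1+(s-1)=s$. Otherwise they are neighbors. By the definition of $\Phi_{j,c}$, all columns of \eqref{eq:product} outside the $s$ positions of agreement then vanish, and the rank is again at most $s$.
\end{IEEEproof}

\begin{lemma}\label{lm:plain}
If $1\le k\le s$ and $q=\lfloor kr/\ell\rfloor\ge1$, then $m^*(r,\ell,s)\ge q^{s-k+1}\big/\binom{\ell+1}{s-k+1}$.
\end{lemma}
\begin{IEEEproof}
Use as classes the words of Lemma \ref{lm:words} with $h=s-k$. We apply Lemma \ref{lm:complete} to $\F^{[\ell]\times[q]}$, with $\Delta=\ell q\le kr\le D$. For a node $j$ of class $\gamma$, let $Q_j$ select the coordinates $(c,\gamma_c)$, $c\in[\ell]$. Let column $c$ of $E_j$ be $\lambda w_{c,\gamma_c}+\phi_{j,c}$, where $\phi_{j,c}$ is an unrestricted parameter for $c\le k$ and is zero for $c>k$.

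Any $r$ nodes have $kr\ge\Delta$ unrestricted columns, and $\det(Q_jE_j)$ is monic in $\lambda$. So Lemma \ref{lm:complete} applies. For nodes in different classes, column $c$ of $Q_iE_j$ is zero unless $c\le k$ or the two classes agree at $c$. This leaves at most $s$ nonzero columns.
\end{IEEEproof}

Theorem \ref{thm:upper} and Lemmas \ref{lm:torus}--\ref{lm:plain} now give the three asymptotic regimes.

\begin{theorem}\label{thm:asymptotic}
The following hold in every characteristic $p$, and they remain true with $m^*$ in place of $N^*$.
\begin{enumerate}
\item If $\ell$ and $s$ are fixed and $r\to\infty$, then
\begin{equation}
N^*(r,\ell,s)=\Theta(r^{s+1}),
\end{equation}
with implied constants depending on $\ell$.
\item If $r$ is fixed, $\ell\to\infty$ and $s/\ell\to1$, then
\begin{equation}
\ln N^*(r,\ell,s)=(1+o(1))\,\ell\ln\frac{r^r}{(r-1)^{r-1}}.
\end{equation}
\item If $r\to\infty$, and $\ell$ and $s$ vary so that $\ln(\ell/s)=o(\ln r)$, then
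\begin{equation}
\ln N^*(r,\ell,s)=(1+o(1))(s+1)\ln r.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We have $m^*\le N^*\le\Lambda$. The estimates $(u/v)^v\le\binom uv\le(\mathrm eu/v)^v$ give $\Lambda\le(\mathrm er)^{s+1}$. This proves the upper bounds in 1) and 3). Lemma \ref{lm:aligned} gives the lower bound in 1).

For 2), put $\rho=\ln\big(r^r/(r-1)^{r-1}\big)$. By Stirling's formula, $\ln\binom{r\ell}{\ell}=(\rho+o(1))\ell$. Since $s+1\le\ell\le r\ell/2$, we have $\Lambda\le\binom{r\ell}{\ell}$, which gives the upper bound. For the lower bound, fix a multiple $\ell_0$ of $r$, and apply Lemma \ref{lm:outer} with $t=\ell-s=o(\ell)$. Together with Lemma \ref{lm:torus}, this gives
\begin{equation}
\liminf\frac{\ln m^*(r,\ell,s)}{\ell}\ge\frac1{\ell_0}\left[\ln\binom{r\ell_0}{\ell_0}-(r-1)\ln(\ell_0+1)-\ln2\right].
\end{equation}
The right side tends to $\rho$ as $\ell_0\to\infty$.

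For the lower bound in 3), first suppose that $s\le\ln r$. Then $\ell=r^{o(1)}$. In Lemma \ref{lm:aligned} we have $q=r^{1-o(1)}$ and $\binom{\ell+1}{s+1}\le(\ell+1)^{s+1}$, so $m^*\ge r^{(1-o(1))(s+1)}$.

If $s>\ln r$, apply Lemma \ref{lm:plain} with $k=\lceil s/\ln r\rceil\le2s/\ln r$. Then $q\ge\lfloor sr/(\ell\ln r)\rfloor=r^{1-o(1)}$, and $v\triangleq s-k+1=(1-o(1))(s+1)$. Hence
\begin{equation}
m^*(r,\ell,s)\ge\left(\frac{qv}{\mathrm e(\ell+1)}\right)^{v}\ge r^{(1-o(1))(s+1)}.
\end{equation}
\end{IEEEproof}

\begin{note}
Part 3) determines the least sub-packetization, including its leading constant. Fix $0<\sigma<1$, and let $r\to\infty$ with $\ln N/\ln r\to\infty$. The least $\ell$ for which some MDS array code of length $N$ can be repaired linearly with at most $\sigma\ell$ symbols from every helper is
\begin{equation}
(1+o(1))\frac{\ln N}{\sigma\ln r}.
\end{equation}
The lower bound follows from $N\le(\mathrm er)^{\sigma\ell+1}$, and the upper bound follows from part 3) for $m^*$, with $s=\lfloor\sigma\ell\rfloor$.
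\end{note}

\begin{note}
The results for $m^*$ also apply to codes longer than $N^*$. With classes of nearly equal size, fewer than $N/m^*$ helpers send more than $s$ symbols in any repair. By \eqref{eq:heavy}, every linear code and repair process has at least $N/\Lambda-1$ such helpers on average.
\end{note}

\section{Numerical results}
Table \ref{tbl:lengths} compares the exact length in Theorem \ref{thm:exact} with the Reed--Solomon length $r^\ell$ from \cite{GW,DM}. It also lists the number of classes given by Lemma \ref{lm:torus} when $r$ divides $\ell$. For two parities, the optimal length is about $4^\ell/\sqrt{\pi\ell}$, compared with $2^\ell$. The sub-packetization needed for a saving at every helper is thus asymptotically half of that used by these schemes.

\begin{table}[ht]\centering
\caption{Lengths and numbers of classes for $s=\ell-1$.}
\label{tbl:lengths}
\begin{tabular}{|c|c|c|c|c|}\hline
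$r$&$\ell$&Reed--Solomon&$N^*(r,\ell,\ell-1)$&Classes in Lemma \ref{lm:torus}\\\hline\hline
2&2&4&6&4\\\hline
3&2&9&15&--\\\hline
4&2&16&28&--\\\hline
3&3&27&84&27\\\hline
2&4&16&70&36\\\hline
4&4&256&1820&256\\\hline
3&6&729&18564&3375\\\hline
2&8&256&12870&4900\\\hline
\end{tabular}
\end{table}

These results concern the largest download from a single helper. They do not claim that the total download is minimal, and the constructions may need much larger fields than Reed--Solomon codes do. We have not determined the exponent of $N^*$ when both $r$ and a ratio $s/\ell\in(1/r,1)$ are fixed. At the cut-set value $s=\ell/r$, the bound $\Lambda$ is far from tight for large $\ell$, since there $N^*=O(r\log\ell)$ \cite{AG}.

\end{document}
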